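# Sample Complexity Bounds for Learning Gaussian Mixtures from Below via the Heat Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a mixture of Gaussians can be learned *from below*: given samples from $f$, output a density $\hat f$ with $\hat f\le e^{\varepsilon}f$ everywhere. We show that this is possible with no assumption on the weights, means or covariances, but that the cost is far above the number of parameters.

For mixtures of $k$ Gaussians on the line and small fixed $\varepsilon$, the sample complexity is $\exp((\pi+o(1))\sqrt k)$. In every fixed dimension it is $\exp(\Theta(\sqrt k))$, and the same holds for the reverse $\chi^2$ divergence and every reverse Rényi divergence of order above one. In dimension $d\ge k^2$ it is $d^{\Theta(k)}$. The constant $\pi$ comes from determining how many Gaussians it takes to cut a narrow hole in a constant function.

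## 1 Introduction

Density estimates are often used to generate new data. For this purpose total variation (TV) error $\varepsilon$ is a weak guarantee, since it lets an $\varepsilon$ fraction of the generated points land where the target has almost no mass. One would prefer that no event, however rare, be much more likely under the estimate than under the target.

Ashtiani, Ben-David, Harvey, Liaw, Mehrabian and Plan [2] proved that mixtures of $k$ Gaussians in $\mathbb R^d$ are learnable in TV distance from $\widetilde\Theta(kd^2/\varepsilon^2)$ samples, with no structural assumptions. They also showed that no sample size keeps the estimate from being far too *small* somewhere, so that $\mathrm{KL}(f\,\|\,\hat f)$ cannot be bounded. This paper asks whether the estimate can be kept from being too *large* anywhere, and how many samples that takes.

### 1.1 The learning framework

Let $\mathcal G_{d,k}$ be the class of mixtures of at most $k$ nonsingular Gaussians in $\mathbb R^d$. For $1<\alpha<\infty$, the Rényi divergence and the max-divergence are
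$$D_\alpha(\hat f\,\|\,f)=\frac1{\alpha-1}\log\int \hat f^{\alpha}f^{1-\alpha},\qquad D_\infty(\hat f\,\|\,f)=\log\operatorname*{ess\,sup}\frac{\hat f}{f}.$$
In particular $D_2=\log(1+\chi^2)$.

**Definition 1.1 (learning from below).** Let $n_\alpha(k,d,\varepsilon)$ be the least $n$ for which some estimator, given $n$ i.i.d. samples from any $f\in\mathcal G_{d,k}$, outputs a density $\hat f$ with $D_\alpha(\hat f\,\|\,f)\le\varepsilon$ with probability at least $2/3$. The estimator may be randomized, and $\hat f$ need not be a mixture. The case $\alpha=\infty$ is called *learning from below*.

Throughout the paper, $0<\varepsilon\le 0.01$.

### 1.2 Holes in Gaussian mixtures

The obstacle to learning from below is a *hole*: a region, too small to be noticed in the sample, where the density drops. A learner who cannot locate the hole will put mass in it.

A single component can create an arbitrarily narrow spike. Holes are harder to create, because mixture weights are positive. To leave a hole, a mixture must tile the surrounding region with ever narrower components, and the tiling must be too accurate for the sample to reveal it. We show that on the line, hiding a hole from $n$ samples takes $(1+o(1))\pi^{-2}\log^2 n$ components.

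### 1.3 Main results

Our first result gives the exact exponent on the line.

**Theorem 1.2.** *For fixed $\varepsilon$, as $k\to\infty$,*
$$n_\infty(k,1,\varepsilon)=\exp\big((\pi+o(1))\sqrt k\big).$$

Our second result shows that this type of growth holds in every fixed dimension and for every order above one.

**Theorem 1.3.** *Fix $d$, $\varepsilon$ and $\alpha\in(1,\infty]$. There is $c_\alpha>0$ such that, as $k\to\infty$,*
$$\exp(c_\alpha\sqrt k)\le n_\alpha(k,d,\varepsilon)\le\exp\big((\pi+o(1))\sqrt{dk}\big).$$

Our third result concerns high dimensions. There the cost has a different cause: every typical point lies far in the tail of some one-dimensional projection.

**Theorem 1.4.** *There is an absolute constant $C$ such that $n_\infty(k,d,\varepsilon)\le(kd/\varepsilon)^{Ck}$ for all $k,d,\varepsilon$. If $d\ge Ck$, then $n_\infty(k,d,\varepsilon)\ge (d/(Ck))^{2k}$.*

*Our techniques.* The estimator is the normalized pointwise infimum of all mixtures consistent with the sample. To analyze it, we view the components of a mixture as point sources for the heat equation. A hole yields a curve in space-time along which the solution stays low. Behind this curve we place a small perturbation that oscillates rapidly near the hole, and we show that each oscillation requires its own source.

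In high dimensions, a related perturbation argument gives a one-sided extrapolation inequality, which we apply along lines. The lower bounds come from explicit quadrature rules.

*Paper outline.* Section 2 collects standard facts, and Section 3 determines the cost of a hole. The upper bounds in all three theorems are proved in Section 4 and the lower bounds in Section 5. We do not consider running time.

### 1.4 Related work

The closest work is [2]. It poses the problem of learning in the divergence $\mathrm{KL}(\hat f\,\|\,f)$, which is the order $\alpha=1$. Our upper bounds apply to that order and our lower bounds do not; we do not study it here. Hellinger guarantees for Gaussian mixtures are given in [5]. For location mixtures with bounded means, KL divergence and squared Hellinger distance are comparable [10]. Robust identifiability results [3] match the components of two very close mixtures, with exponents that depend on $k$. We know of no earlier bounds on $n_\alpha$ for $\alpha>1$.

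Hanneke, Kalai, Kamath and Tzamos [8] study generative models that avoid invalid outputs, with the help of a validity oracle. Taking the envelope of a confidence set is a classical device for shape-restricted densities [9].

Our proofs use several earlier ideas:

- Counting zeros of Gaussian mixtures through the heat equation is due to Kalai, Moitra and Valiant [11]. Tracing sign changes through space-time is the method of Sturm and Matano [12].
- Functions holomorphic in a sufficiently wide region are known to be reachable by the heat equation (see, e.g., [6]). We prove the version we need.
- Root-exponential rates go back to Newman's rational approximation of $|x|$ [14], whose sharp form is due to Stahl [15]. Our quadrature nodes follow the tapered clustering described in [17].
- Moitra and Valiant [13] constructed exponentially close mixtures. The instances in Section 5.2 have the form introduced by Diakonikolas, Kane and Stewart [7] for statistical query lower bounds. Here they give a lower bound against all estimators.

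Table 1 summarizes the bounds.

| Guarantee | Dimension | Sample complexity | Reference |
|---|---|---|---|
| TV distance | any | $\widetilde\Theta(kd^2)$ | [2] |
| $\mathrm{KL}(f\Vert\hat f)$, $k\ge2$ | any | infinite | [2] |
| $D_\alpha(\hat f\Vert f)$, $\alpha>1$ | fixed | $\exp(\Theta(\sqrt k))$ | this paper |
| $\hat f\le e^\varepsilon f$ | $1$ | $\exp((\pi+o(1))\sqrt k)$ | this paper |
| $\hat f\le e^\varepsilon f$ | large, $d\ge k^2$ | $d^{\Theta(k)}$ | this paper |

*Table 1. Sample complexity of learning $\mathcal G_{d,k}$ to small constant error.*

## 2 Preliminaries

*Notation.* We identify distributions with densities and write $f(A)=\int_Af$. A *Gaussian sum with $k$ terms* is a function $\sum_{i\le k}w_i\mathcal N(\mu_i,v_i)$ on $\mathbb R$ with all $w_i,v_i>0$. The weights need not sum to one. The *logarithmic measure* of $E\subseteq\mathbb R$ is $\int_E dx/|x|$.

*Divergences.* The divergence $D_\alpha$ is nondecreasing in $\alpha$, is at least the KL divergence, and does not increase under marginalization [18].

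*Ville's inequality.* A nonnegative continuous supermartingale that starts at $z$ reaches the level $z'>z$ with probability at most $z/z'$.

**Lemma 2.1.** *Let $y_l$ and $\omega_l>0$ be the nodes and weights of the $m$-point Gauss quadrature rule for $\mathcal N(0,1)$, and let $Q_m(y)=e^{-y^2/2}\sum_l\omega_le^{y_ly}$. Then*
$$0\le1-Q_m(y)\le (y^2/2)^m/m!\qquad\text{and}\qquad Q_m(y)\le e^{2\sqrt m|y|-y^2/2}.$$

*Proof.* The rule is symmetric, is exact below degree $2m$, does not overestimate any even moment, and has $|y_l|\le2\sqrt m$ [16]. The last fact gives the second claim. For the first, compare power series:
$$0\le e^{y^2/2}-\sum_l\omega_le^{y_ly}\le\sum_{j\ge m}\frac{(y^2/2)^j}{j!}\le e^{y^2/2}\frac{(y^2/2)^m}{m!}.\qquad\square$$

**Lemma 2.2.** *Let $\phi$ be a density, let $H\ge0$, and suppose $\Delta=\int\phi\,(H-1)^2\le10^{-4}$. Then $Z=\int\phi H\ge0.99$, and $f=\phi H/Z$ satisfies $\mathrm{TV}(f^n,\phi^n)\le\sqrt{n\Delta}$.*

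*Proof.* We have $|Z-1|\le\sqrt\Delta$ and $\mathrm{KL}(f\|\phi)\le\chi^2(f\|\phi)\le\Delta/Z^2\le2\Delta$. Now apply Pinsker's inequality to the products. $\square$

Let $\mathcal A$ be the family of sets $\{F>0\}$, where $F$ is a real linear combination of $2k$ Gaussian densities on $\mathbb R^d$. Its VC dimension is polynomial in $k$ and $d$ [1, Theorem 8.14]. The relative deviation inequalities of Vapnik and Chervonenkis [4, Theorem 5.1] therefore give the following.

**Theorem 2.3.** *There is an absolute constant $C$ with the following property. Let $P_n$ be the empirical measure of $n\ge2$ samples from $f$, and let $\delta^2=(2kd)^C\log(n)/n$. With probability at least $2/3$,*
$$\big|\sqrt{f(A)}-\sqrt{P_n(A)}\big|\le\delta\qquad\text{for all }A\in\mathcal A.\tag{1}$$

## 3 The cost of a hole

We scale so that the hole is at the origin and has width about one, and we ask for accuracy $|x|^{-b}$ out to distance $e^J$. On the line the relevant exponent is $b=1/2$, because a region that contains $|x|$ sample points reveals its mass to relative accuracy $|x|^{-1/2}$.

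**Theorem 3.1.** *Fix $b>0$ and $\varepsilon$. Let $H$ be a Gaussian sum with $k$ terms and $H(0)\le1-\varepsilon$. Suppose $|H(x)-1|\le|x|^{-b}$ for all $1\le|x|\le e^J$ outside a set of logarithmic measure at most $1$. Then, as $J\to\infty$,*
$$k\ge\big(2b/\pi^2-o(1)\big)J^2.$$

The next theorem gives a construction with the same constant. The parameter $\gamma$ controls the depth of the hole.

**Theorem 3.2.** *For every $\kappa>0$ there is $C_\kappa$ such that the following holds for each fixed $b>0$, all large $J$, and all $\gamma\in[e^{-J^2},J^{-2}]$. Some Gaussian sum $H$ with at most $(1+\kappa)2bJ^2/\pi^2$ terms satisfies*

- *(a) $H(x)=O(\gamma J)$ for $|x|\le1/J$;*
- *(b) $H(x)=O(J^3)$ for all $x$;*
- *(c) $|H(x)-1|\le\gamma^{-C_\kappa}|x|^{-b}$ for $1\le|x|\le e^J$.*

### 3.1 Proof of Theorem 3.1

Call $u(x,t)$ *caloric* if $\partial_tu+\frac12\partial_x^2u=0$. Write $H=\sum_iw_i\mathcal N(\mu_i,v_i)$, and for $t\ge0$ define
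$$H_t=\sum_{i:\,v_i>t}w_i\,\mathcal N(\mu_i,v_i-t).$$
This function is smooth and caloric away from the *poles* $(\mu_i,v_i)$. The graph of a Brownian motion $B$ almost surely misses the poles. So $H_t(B_t)$ is a nonnegative continuous local martingale, and hence a supermartingale.

We first build an oscillating caloric function. We then find a curve from the origin along which $H_t$ stays low, and count the poles on each side of it. All constants are independent of $H$ and $J$.

*An oscillating caloric function.* Fix any $0<a<2b/\pi$. Choose $\kappa\in(0,\pi/8)$ and $b'<b$ such that $\vartheta=\pi/4+2\kappa$ satisfies $2a\vartheta<b'$. Let
$$F(z)=\cos(a\log^2z)\,(z+1/z)^{-b'}.$$
On the sector $|\arg z|\le\vartheta$ we have
$$\operatorname{Re}(z+1/z)\ge e^{|\log|z||}\cos\vartheta\qquad\text{and}\qquad|\cos(a\log^2z)|\le e^{2a\vartheta|\log|z||}.$$
So $F$ is holomorphic there, and $|F(z)|\le Ce^{-c|\log|z||}$ for some $c\in(0,1)$.

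Let $\mathcal R$ be the ray $\arg z=\vartheta$, oriented outward. Cauchy's formula and conjugate symmetry give, for $x>0$,
$$F(x)=\frac1\pi\operatorname{Im}\int_{\mathcal R}\frac{F(z)}{x-z}\,dz.$$
Put $\zeta=e^{i(\pi/4-\kappa)}$. On $\mathcal R$ we have $\operatorname{Re}(\zeta z)=-|z|\sin\kappa$, so $(x-z)^{-1}=\zeta\int_0^\infty e^{-\lambda\zeta(x-z)}d\lambda$. Define
$$m(\lambda)=\frac{\lambda\zeta}\pi\int_{\mathcal R}F(z)e^{\lambda\zeta z}dz,\qquad V(x,t)=\operatorname{Im}\int_0^\infty m(\lambda)\,e^{-\lambda\zeta x-\lambda^2\zeta^2t/2}\,\frac{d\lambda}\lambda.$$
The two bounds $|F(z)|\le C|z|^{\pm c}$ give $|m(\lambda)|\le C'e^{-c|\log\lambda|}$. By Fubini's theorem, $V(x,0)=F(x)$ for $x>0$. Since $\operatorname{Re}\zeta^2=\sin2\kappa>0$, the function $V$ is caloric for $t>0$.

*The barrier.* For a continuous path $\Gamma$ with $\Gamma(0)=0$, let
$$Y(\lambda)=\sup_{t\ge0}\Big(\lambda|\Gamma(t)|-\tfrac12\lambda^2t\sin2\kappa\Big),\qquad W(\Gamma)=\int_0^\infty|m(\lambda)|e^{Y(\lambda)}\frac{d\lambda}\lambda.$$
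If $W(\Gamma)<\infty$, then on the region $\{x\ge-|\Gamma(t)|,\ t\ge0\}$ the function $V$ is continuous and bounded by $W(\Gamma)$, by dominated convergence.

Let $\Gamma$ be a Brownian path. By scaling, the variables $Y_j=\sup_{2^j\le\lambda\le2^{j+1}}Y(\lambda)$, $j\in\mathbb Z$, are identically distributed. They have an exponential tail, because $Y_0\le\sup_t(2|\Gamma(t)|-\frac12t\sin2\kappa)$. The Borel–Cantelli lemma gives $Y_j=o(|j|)$, so $W(\Gamma)<\infty$ almost surely. Choose $W_0$ with $\Pr[W(\Gamma)>W_0]<\varepsilon/2$.

By Ville's inequality, $H_t(\Gamma(t))$ reaches $1-\varepsilon/2$ with probability at most $(1-\varepsilon)/(1-\varepsilon/2)\le1-\varepsilon/2$. We can therefore fix a path $\Gamma$ that misses the poles and satisfies
$$W(\Gamma)\le W_0\qquad\text{and}\qquad H_t(\Gamma(t))<1-\varepsilon/2\ \text{ for all }t.$$

Take $T>\max_iv_i$ and $\eta=\varepsilon/(2W_0)$. On the region $\{x\ge\Gamma(t),\ 0\le t\le T\}$, let
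$$u(x,t)=H_t(x)-1-\eta V(x,t).$$
Then $u\ge-2$. Moreover, $u<0$ on $\Gamma$ and on the line $t=T$.

*Oscillations at time zero.* Put $s=\log x$. Since $b'<b$, there is a constant $s_0$ such that $\eta|F(x)|>x^{-b}$ whenever $s\ge s_0$ and $|\cos(as^2)|\ge1/2$. The latter condition holds on $aJ^2/\pi-O(1)$ intervals in $[s_0,J]$, each of length at least $1/(aJ)$, and the sign of $F$ alternates along them. The exceptional set covers at most $aJ$ of these intervals. Hence there are points $0<x_0<y_1<x_1<\dots<y_N<x_N$ with
$$u(x_l,0)<0<u(y_l,0),\qquad N=\frac{aJ^2}{2\pi}-O(J).$$

*Counting poles.* Run a Brownian motion from $x_l$ until it meets $\Gamma$ or reaches time $T$. By Ville's inequality for $u+2$, with positive probability $u$ stays negative along it. Continuing along $\Gamma$ after a meeting, we obtain a continuous path $\Gamma_l\ge\Gamma$ on $[0,T]$ that starts at $x_l$, misses the poles, and has $u<0$ throughout. Replacing $\Gamma_l$ by $\max(\Gamma_0,\dots,\Gamma_l)$ preserves these properties and orders the paths.

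Suppose the compact region between $\Gamma_{l-1}$ and $\Gamma_l$ contains no pole. Run a Brownian motion from $y_l$ until it meets one of these paths or reaches time $T$. Along it, $u$ is a bounded martingale with a positive initial value and a negative final value, which is impossible.

So a pole lies strictly between each pair of consecutive paths, and there are at least $N$ poles to the right of $\Gamma$. The same argument with $V(-x,t)$ applies to the left of $\Gamma$. Thus $k\ge aJ^2/\pi-O(J)$ for every $a<2b/\pi$. $\square$

### 3.2 Proof of Theorem 3.2

We write down an exact identity for an integral of Gaussians over all scales. We then discretize it, with nodes that become sparser toward the hole.

*An exact identity.* Let $\Phi(y)=\cosh(Ay)e^{-y^2/2}$, which is a Gaussian sum with two terms. Choose $A>0$ so that
$$\int_0^\infty(\Phi(y)-1)\,y^{-1-\gamma}dy=0.$$
This is possible because the integral lies in $[-2/\gamma,0)$ at $A=0$ and increases continuously to infinity. For this $A$ we have $\int_0^\infty(\cosh(Ay)-1)e^{-y^2/2}y^{-1-\gamma}dy\le2/\gamma$. Restricting the integral to $[A,A+1]$ gives $e^{A^2/2}=O((A+1)^2/\gamma)$. Hence
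$$A^2=O(\log(1/\gamma))\qquad\text{and}\qquad\gamma\sup\Phi\le\gamma e^{A^2/2}=O(J^2),\tag{2}$$
with absolute constants. Put $p_x(s)=\gamma e^{\gamma s}\Phi(xe^{-s})$. The substitution $y=|x|e^{-s}$ shows that
$$\int_{-\infty}^\infty(p_x-p_0)\,ds=0.\tag{3}$$

*Discretization.* Choose $\vartheta<\pi/4$ and $\kappa'>0$, depending only on $\kappa$, with $(1+\kappa')^2\pi/(4\vartheta)<1+\kappa$. Let
$$a=\frac b{2\vartheta},\qquad s_*=\sqrt{\pi/a},\qquad s_j=\sqrt{2\pi j/a},\qquad\omega_j=\frac{\pi\gamma e^{\gamma s_j}}{as_j}\qquad(j\ge1).$$
Let $\mathcal K$ be the contour that goes from $s_*$ to $s_*+i\vartheta$ and then horizontally to infinity. Define
$$E[p]=2\operatorname{Re}\int_{\mathcal K}p(s)\frac{e^{ias^2}}{1-e^{ias^2}}\,ds.$$

Apply the residue theorem to $(p_x-p_0)\cot(as^2/2)/(2i)$ on the half-strip $\operatorname{Re}s\ge s_*$, $|\operatorname{Im}s|\le\vartheta$. Its poles there are the $s_j$. Close the half-strip on vertical segments where $a(\operatorname{Re}s)^2$ is an odd multiple of $\pi$; on these the cotangent is uniformly bounded and $p_x-p_0$ tends to zero. Using
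$$\frac1{2i}\cot\frac w2=-\frac12-\frac{e^{iw}}{1-e^{iw}}$$
on the upper half of the boundary, and conjugate symmetry on the lower half, we get
$$\sum_j\omega_j\big(\Phi(xe^{-s_j})-1\big)=\int_{s_*}^\infty(p_x-p_0)\,ds+E[p_x]-E[p_0].$$
By (3), the right side equals
$$\big(e^{\gamma s_*}-E[p_0]\big)+\Big(E[p_x]-\int_{-\infty}^{s_*}p_x\,ds\Big).\tag{4}$$

*Bounding the error.* On $\mathcal K$ the denominator $1-e^{ias^2}$ is bounded away from zero. On the horizontal part, $|e^{ias^2}|=e^{-b\operatorname{Re}s}$. So the first bracket in (4), which does not depend on $x$, is $1+O(\gamma)$.

For $|\operatorname{Im}s|\le\vartheta$ and $y=xe^{-s}$,
$$|\Phi(y)|\le\exp\big(A|y|-\tfrac12|y|^2\cos2\vartheta\big)\le\exp\Big(\frac{A^2}{\cos2\vartheta}-\tfrac14|y|^2\cos2\vartheta\Big).$$
By (2), $\exp(A^2/\cos2\vartheta)\le\gamma^{-C}$, where $C$ depends only on $\kappa$. The horizontal part of $E[p_x]$ is therefore at most a constant times
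$$\gamma^{-C}\int_{-\infty}^\infty e^{(\gamma-b)\sigma}\exp(-cx^2e^{-2\sigma})\,d\sigma=O(\gamma^{-C}|x|^{\gamma-b}).$$
The vertical part and the last integral in (4) are $O(\gamma^{-C}e^{-c'x^2})$. Since $|x|^\gamma\le e$, the second bracket in (4) is $O(\gamma^{-C}|x|^{-b})$ for $1\le|x|\le e^J$.

*Reducing the number of terms.* Let $|x|\le e^J$. On the complex disc $|y|\le1/(A+1)$, the function $\Phi$ is bounded by an absolute constant. So near zero $\Phi(y)-1=O((A+1)^2y^2)$, and dropping the summands with $s_j>(1+b)J$ changes the sum by $O(e^{-bJ})$. The remaining weights have total $\Omega=O(\gamma J)$.

Next consider the remaining nodes with $s_j>(1+\kappa')J$, and let $D=\lceil2b/\kappa'\rceil$. By Carathéodory's theorem we can keep at most $D$ of them, with new nonnegative weights, while preserving $\sum_j\omega_je^{-ls_j}$ for $0\le l<D$. This preserves $\Omega$. By Taylor's theorem it changes the sum by $O(((A+1)e^{-\kappa'J})^D)=O(e^{-bJ})$.

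Let $H$ be the resulting finite sum $\sum_j\omega_j\Phi(xe^{-s_j})$, divided by $e^{\gamma s_*}-E[p_0]+\Omega=1+o(1)$. It has at most $a(1+\kappa')^2J^2/\pi+2D$ terms, which is within the stated bound. Property (c) holds with $C_\kappa=C+1$. Properties (a) and (b) follow from $\Omega=O(\gamma J)$, $A=O(J)$ and (2). $\square$

## 4 Upper bounds: learning via the lower envelope

### 4.1 The estimator

Let $\mathcal C$ be the set of all $h\in\mathcal G_{d,k}$ that satisfy (1) in place of $f$. Define
$$\ell(x)=\inf_{h\in\mathcal C}h(x),\qquad \hat f=\ell\Big/\!\int\ell.$$
The function $\ell$ is upper semicontinuous, and hence measurable.

From now on assume the event in Theorem 2.3. Then $f\in\mathcal C$, so $\ell\le f$ and $D_\infty(\hat f\|f)\le-\log\int\ell$. After rescaling $\varepsilon$, it suffices to prove $\int\ell\ge1-O(\varepsilon)$.

Every $h\in\mathcal C$ satisfies $|\sqrt{h(A)}-\sqrt{f(A)}|\le2\delta$ on $\mathcal A$. Applying this to the sets $\{h>f\}$, $\{h>(1+\lambda)f\}$ and $\{h<(1-\lambda)f\}$ gives
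$$\|h-f\|_1\le8\delta\qquad\text{and}\qquad f\big(\{|h-f|>\lambda f\}\big)\le40\delta^2/\lambda^2\quad(0<\lambda\le1).\tag{5}$$

Write $f=\sum_if_i$ with $f_i=w_i\mathcal N(\mu_i,\Sigma_i)$, and let $\|v\|_i^2=v^{\mathsf T}\Sigma_i^{-1}v$.

### 4.2 Fixed dimension

We now prove the upper bounds in Theorems 1.2 and 1.3. Near a typical point, $f$ is smooth enough that adding a bounded number of Gaussians makes it essentially constant along a line. Theorem 3.1 then rules out a hole at that point.

Fix a small $\kappa>0$. Let $L=\pi\sqrt{dk}/(1-3\kappa)$ and $n=\lceil e^L\rceil$, so that $\delta^2=e^{-L+o(L)}$. Constants may depend on $d,\varepsilon,\kappa$, and $k$ is large.

*Good points.* For a component $j$ with $w_j\ge\varepsilon/k$, use affine coordinates in which $\mu_j=0$ and $\Sigma_j=I$. In these coordinates, let $\sigma_i^2$ be the least eigenvalue of $\Sigma_i$, with unit eigenvector $e_i$. Call component $i$ *thin* if $\sigma_i\le k^{-4}$.

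Call $x$ *good* if, for some such $j$, we have $|x|^2\le d/\varepsilon$ and $|\langle e_i,x-\mu_i\rangle|\ge k^{-2}$ for all thin $i$. By Markov's inequality and a union bound, the good points have $f$-measure at least $1-2\varepsilon-1/k$. So it suffices to show that $h(x)>(1-\varepsilon)f(x)$ for all good $x$ and all $h\in\mathcal C$. Suppose this fails for some $x$ and $h$.

*Flattening $f$.* On the ball of radius $k^{-8}$ about $x$ we have $f\ge f_j\ge c/k$. On this ball each thin component is at most $\sigma_i^{-d}\exp(-k^{-4}/(8\sigma_i^2))\le e^{-k^3}$. Each other component with $\|x-\mu_i\|_i\ge k^4$ is also at most $e^{-k^3}$. Let $g$ be the sum of the remaining components, which include $f_j$.

Fix a unit vector $v$. For complex $|s|\le k^{-8}$, the exponent of each term of $g(x+sv)$ differs from its value at $s=0$ by at most $2$. Hence $G(y)=g(x+k^{-9}yv)/g(x)$ is bounded by $e^2$ on the disc $|y|\le k$. Its Taylor coefficients of positive order are therefore $O(1/k)$.

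Let $D=\lceil2d/\kappa\rceil$, and consider the functions
$$R(y)=e^{-y^2/2}\sum_{l\le D}\omega_l'e^{y_ly},$$
with the nodes of Lemma 2.1. The linear map from $\omega'$ to the first $D$ Taylor coefficients of $R$ is invertible, by the Vandermonde determinant. It sends the positive Gauss weights to $(1,0,\dots,0)$. So there are positive weights $\omega'$ for which $G(y)+R(y)=2+O(|y|^D)$ on $[-1,1]$.

Put $r=e^{-(1-\kappa)L/d}$ and $J=(1-2\kappa)L/d$, and define
$$H(u)=\tfrac12\Big(h(x+ruv)/g(x)+R(k^9ru)\Big).$$
This is a Gaussian sum with at most $k+D$ terms, and $H(0)\le1-\varepsilon/3$. For $1\le|u|\le e^J$ and $y=x+ruv$, we have $|ru|\le e^{-\kappa L/d}$ and $f(y)\le8g(x)$. Therefore
$$|H(u)-1|\le4\,\frac{|h(y)-f(y)|}{f(y)}+e^{-L}.$$
It follows that $|H(u)-1|\le|u|^{-d/2}$ unless $y$ belongs to
$$\mathcal E=\Big\{y:\ r\le|y-x|\le re^J,\ \ |h(y)-f(y)|>\tfrac18\big(|y-x|/r\big)^{-d/2}f(y)\Big\}.$$

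*Choosing the line.* By (5) and $f\ge c/k$, the part of $\mathcal E$ in the shell $re^m\le|y-x|\le re^{m+1}$ has volume $O(k\delta^2e^{dm})$. Summing over the shells,
$$\int_{\mathcal E}|y-x|^{-d}dy=O(Jk\delta^2r^{-d})=o(1).$$
In polar coordinates, this shows that for some $v$ the set $\{u:x+ruv\in\mathcal E\}$ has logarithmic measure at most $1$. For this $v$, Theorem 3.1 with $b=d/2$ gives
$$k+D\ge(1-o(1))\frac{dJ^2}{\pi^2}=(1-o(1))\Big(\frac{1-2\kappa}{1-3\kappa}\Big)^2k,$$
which is false for large $k$. Since $\kappa$ is arbitrary, $n_\alpha\le n_\infty\le\exp((\pi+o(1))\sqrt{dk})$. $\square$

### 4.3 Arbitrary dimension

In high dimensions a small ball has too little mass, so we extrapolate from distant points instead. The next lemma allows this. It makes no assumption on the exponents of $H$, or on the terms of $G$ outside $S$.

**Lemma 4.1.** *Let $M\ge1$, $\Lambda=2\log(k/\varepsilon)$ and $N=4k+1$, and let $\rho_l=1-l/(NM)$ for $0\le l\le N$. Let $G$ and $H$ each be a sum of at most $k$ terms $c_ie^{p_i\rho+q_i\rho^2}$ with $c_i>0$ and $p_i,q_i\in\mathbb R$. Let $S$ be a set of terms of $G$ that satisfy $|p_i+q_i|\le\Lambda$ and $q_i\le M$. Then, for an absolute constant $C$,*
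$$H(0)\ge(1-2\varepsilon)\sum_{i\in S}c_i-(kM/\varepsilon)^{Ck}\max_l|H(\rho_l)-G(\rho_l)|.$$

We first show how the lemma gives the theorem.

*Proof of the upper bound in Theorem 1.4.* Let $M=2d/\varepsilon$ and
$$S(x)=\{i:\ f_i(x)\ge(\varepsilon/k)f(x),\ \ \|x-\mu_i\|_i^2\le d/\varepsilon\}.$$
By Markov's inequality, $\int\sum_{i\notin S(x)}f_i(x)\,dx\le2\varepsilon$. The values of $S(x)$ partition $\mathbb R^d$ into at most $2^k$ cells. The cells of $f$-measure below $\varepsilon2^{-k}$ have total measure at most $\varepsilon$.

Fix $x$ in any other cell $E$, with $S(x)\ne\emptyset$. Fix also $j\in S(x)$ and $h\in\mathcal C$. For $z\in E$, put $y=x+\rho(z-x)$ and
$$G_z(\rho)=f(y)/f_j(y),\qquad H_z(\rho)=h(y)/f_j(y).$$
For $i\in S(x)$, the ratio $f_i/f_j$ lies in $[\varepsilon/k,k/\varepsilon]$ at both $x$ and $z$, so $|p_i+q_i|\le\Lambda$. Also $q_i\le\frac12\|z-x\|_j^2\le M$. Thus Lemma 4.1 applies for every $z\in E$.

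Let $0\le1-\rho\le1/M$. By convexity $\|y-\mu_j\|_j^2\le\|z-\mu_j\|_j^2+\frac12$, so $f_j(y)\ge\varepsilon f(z)/(2k)$. Changing variables, and using $\rho^{-d}\le2$ and (5),
$$\int_E|H_z(\rho)-G_z(\rho)|f(z)\,dz\le\frac{2k}\varepsilon\rho^{-d}\|h-f\|_1\le\frac{32k\delta}\varepsilon.$$
So some $z\in E$ has $\max_l|H_z(\rho_l)-G_z(\rho_l)|\le32k(N+1)2^k\delta/\varepsilon^2$. Applying the lemma and multiplying by $f_j(x)$ gives
$$h(x)\ge(1-2\varepsilon)\sum_{i\in S(x)}f_i(x)-(kd/\varepsilon)^{O(k)}\delta f(x).$$
For a suitable $n=(kd/\varepsilon)^{O(k)}$, the last term is at most $\varepsilon f(x)$. Taking the infimum over $h$ and integrating, we get $\int\ell\ge1-6\varepsilon$. $\square$

### 4.4 Proof of Lemma 4.1

For a sum $F=\sum_ic_ie^{p_i\rho+q_i\rho^2}$ with real coefficients and a level $q\in\mathbb R$, define the signed density
$$\nu^F_q=\sum_{i:\,q_i>q}c_i\,\mathcal N\big(p_i,2(q_i-q)\big).$$
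The terms of $F$ with $q_i>q$ add up to $\int e^{\xi\rho+q\rho^2}\nu_q^F(\xi)\,d\xi$. From now on let $F=H-G$ and $\beta=\max_l|F(\rho_l)|$. We show that $\nu^F_q(\xi)$ is small on most of a strip in the $(\xi,q)$ plane. We then recover the values at $\rho=0$ by integrating over that strip.

*Sign changes.* We claim that if $|\psi|\le|\nu_q^F|$, then
$$F_\psi(\rho)=F(\rho)+\int\psi(\xi)e^{\xi\rho+q\rho^2}d\xi$$
has at most $4k$ sign changes.

Say that a signed measure $\nu$ has *order at most $m$* if $P\nu\ge0$ for some nonzero real-rooted polynomial $P$ of degree at most $m$. In that case $P(\partial_\rho)$ maps the Laplace transform of $\nu$ to a nonnegative function. By Rolle's theorem, each factor $\partial_\rho-p=e^{p\rho}\partial_\rho e^{-p\rho}$ removes at most one sign change. So the transform has at most $m$ sign changes.

Gaussian convolution is a Laplace transform up to positive factors and scaling, so it does not increase the order. Adding an atom at $p$ increases the order by at most two, since we can multiply $P$ by $(\xi-p)^2$.

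Now start from the zero measure and lower a level $q'$, convolving with $\mathcal N(0,2\tau)$ when it drops by $\tau$. Add an atom of mass $c_i$ at $p_i$ when $q'=q_i$. On reaching $q'=q$, and before adding any atoms at that level, add $\psi$; this does not increase the order. Once $q'$ is below $q$ and all the $q_i$, the measure has order at most $4k$, and its Laplace transform is $e^{-q'\rho^2}F_\psi(\rho)$. This proves the claim.

*Smallness on a strip.* The vectors $(F_\psi(\rho_l))_{0\le l\le N}$ form a convex set. By the claim, it contains no vector with strictly alternating signs, so $0$ is not in its interior. Hence some nonzero linear functional $\lambda$ is nonnegative on it. Taking the $\psi$ that minimizes this functional gives
$$\int|\nu_q^F(\xi)|\,\Big|\sum_l\lambda_le^{\xi\rho_l+q\rho_l^2}\Big|\,d\xi\le\beta\sum_l|\lambda_l|.\tag{6}$$

Suppose $q\le M$. Let $\xi_0=-\Lambda-2-q$, $I_q=[\xi_0,\xi_0+1]$ and $r=1/(NM)$. Define $P(w)=\sum_lP_lw^l$ with $P_l=\lambda_le^{\xi_0\rho_l+q\rho_l^2}$. Since
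$$-\xi_0\rho_l-q\rho_l^2=(\Lambda+2)\rho_l+q\rho_l(1-\rho_l)\le\Lambda+3,$$
we have $|\lambda_l|\le e^{\Lambda+3}|P_l|$. For $\xi\in I_q$, the sum on the left of (6) equals $e^{\xi-\xi_0}P(w)$, where $w=e^{-r(\xi-\xi_0)}$.

Let $\eta\in(0,1)$. Since $|dw/d\xi|\ge r/e$, we can delete a set of measure at most $\eta$ from $I_q$ so that on the remainder $I_q'$, every root $w_i$ of $P$ satisfies $|w-w_i|\ge\eta r/(2eN)$. As $|w|\le1$, this implies $|w-w_i|\ge\eta r(1+|w_i|)/(17N)$. Multiplying over the roots gives $|P(w)|\ge(\eta r/(17N))^N\sum_l|P_l|$. So (6) yields
$$\int_{I_q'}|\nu_q^F|\le K\beta,\qquad\text{where }K=e^{\Lambda+3}\big(17N/(\eta r)\big)^N.\tag{7}$$

*Integrating over the strip.* Fix $s\in[-\Lambda-2,-\Lambda-1]$. At the point $\xi=s-q$, a term $(c_i,p_i,q_i)$ contributes $c_i\chi_\Delta(q_i-q)$ to $\nu_q$, where
$$\chi_\Delta(\tau)=\frac{e^{-(\tau-\Delta)^2/(4\tau)}}{\sqrt{4\pi\tau}}\,\mathbf 1_{\tau>0},\qquad\Delta=p_i+q_i-s.$$
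A standard integral gives $\int\chi_\Delta=\min(1,e^\Delta)$. Consequently
$$H(0)\ge\int_{\mathbb R}\int_{I_q}\nu_q^H\,d\xi\,dq.\tag{8}$$

For $i\in S$ we have $1\le\Delta\le2\Lambda+2$, so $\int\chi_\Delta=1$ and $\chi_\Delta\le1$. Let $T=32\Lambda$. For $\tau\ge T$ we have $\chi_\Delta(\tau)\le e^{-\tau/16}$, so $\int_0^T\chi_\Delta\ge1-\varepsilon$.

Let $\mathcal B=\bigcup_{i\in S}[q_i-T,q_i]$ and $c_S=\sum_{i\in S}c_i$. Let $\nu_q^S$ be the part of $\nu_q^G$ that comes from $S$. Then $\nu_q^H\ge\nu_q^S-|\nu_q^F|$ everywhere, and $\nu_q^S\le c_S$ on $I_q$. For $q\in\mathcal B$, inequality (7) therefore gives
$$\int_{I_q}\nu_q^H\ge\int_{I_q}\nu_q^S-\eta c_S-K\beta.$$
Integrate over $\mathcal B$, which has measure at most $kT$, and use (8):
$$H(0)\ge(1-\varepsilon-kT\eta)\,c_S-kTK\beta.$$
With $\eta=\varepsilon/(kT)$ we have $kTK\le(kM/\varepsilon)^{Ck}$, and the lemma follows. $\square$

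## 5 The lower bounds

Both proofs construct many mixtures that the sample cannot distinguish from a single Gaussian $\phi$. Each mixture has a hole in a different place, and no density avoids more than a small fraction of the holes.

### 5.1 The lower bound in fixed dimension

We prove the lower bounds in Theorems 1.2 and 1.3. It suffices to take $d=1$, since we can append independent standard normal coordinates to the samples and marginalize the estimate.

Let $H$ be as in Theorem 3.2, with $J$ as large as $k$ terms allow. Let $\phi=\mathcal N(0,\sigma^2)$ with $\sigma=e^J/J$. Cover $[-2\sigma,2\sigma]$ by consecutive intervals of length $2/J$. For such an interval $I$ with midpoint $\theta$, let
$$f_I(x)\propto\phi(x)H(x-\theta).$$
This is a member of $\mathcal G_{1,k}$.

*Indistinguishability.* Let $\Delta$ be the maximum over $I$ of $\int\phi(x)(H(x-\theta)-1)^2dx$. By (b), the region $|x-\theta|>e^J$ contributes $e^{-\Omega(J^2)}$. We choose the parameters in two ways.

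- For $\alpha=\infty$, take $b=1/2$ and $\gamma=J^{-2}$, so that $J=\pi\sqrt{k/(1+\kappa)}$. Properties (b) and (c) give $\Delta\le J^{O(1)}e^{-J}$.
- For $\alpha<\infty$, take $\kappa=1$, $\gamma=e^{-2J/(\alpha-1)}$ and $b=2+4C_1/(\alpha-1)$, so that $J=\Theta(\sqrt k)$. By (c), $|H(x)-1|\le e^{-J}$ for $e^{J/2}\le|x|\le e^J$. Together with (b), this gives $\Delta\le J^{O(1)}e^{-J/2}$.

If $n\le0.01/\Delta$, then Lemma 2.2 gives $\mathrm{TV}(f_I^n,\phi^n)\le0.1$ for every $I$.

*No estimate avoids many holes.* Suppose $D_\alpha(\hat f\|f_I)\le\varepsilon$. By Pinsker's inequality,
$$\mathrm{TV}(\hat f,\phi)\le\sqrt{\varepsilon/2}+o(1)\le0.08.$$

We claim also that $\hat f(I)<\phi(I)/2$. Otherwise (a) gives $\hat f(I)/f_I(I)=\Omega(1/(\gamma J))$. This tends to infinity, which is a contradiction when $\alpha=\infty$. For finite $\alpha$, Hölder's inequality and $\phi(I)=\Omega(e^{-J})$ give
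$$\int\hat f^\alpha f_I^{1-\alpha}\ge\hat f(I)^\alpha f_I(I)^{1-\alpha}=\Omega\big(e^{-J}(\gamma J)^{1-\alpha}\big)\to\infty,$$
which is again a contradiction.

These two facts show that, for any density $\hat f$, the intervals $I$ with $D_\alpha(\hat f\|f_I)\le\varepsilon$ have total $\phi$-measure at most $0.16$. All the intervals together have measure at least $0.95$.

Run any estimator on samples from $\phi$, and average over $I$ with weights proportional to $\phi(I)$. For some $I$, the output is within divergence $\varepsilon$ of $f_I$ with probability at most $0.17$. On samples from $f_I$ itself, this probability is at most $0.27<2/3$. Hence $n_\alpha>0.01/\Delta$. This proves the lower bound in Theorem 1.3, and letting $\kappa\to0$ in the first case proves the one in Theorem 1.2. $\square$

### 5.2 The lower bound in high dimensions

We prove the lower bound in Theorem 1.4. Let $\phi=\mathcal N(0,I_d)$ and $\eta=12\sqrt{k/d}$. For a unit vector $v$, let
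$$f_v(x)\propto\phi(x)\,Q_k(\eta\langle v,x\rangle),$$
which is a member of $\mathcal G_{d,k}$. The $4k$-th moment of $\mathcal N(0,1)$ is at most $(4k)^{2k}$, so Lemma 2.1 gives
$$\int\phi(x)\big(Q_k(\eta\langle v,x\rangle)-1\big)^2dx\le\frac{(\eta^2/2)^{2k}(4k)^{2k}}{k!^2}\le(2e\eta^2)^{2k}\le(800k/d)^{2k}.$$
Take $C$ large, $d\ge Ck$ and $n\le(d/(Ck))^{2k}$. By Lemma 2.2, $\mathrm{TV}(f_v^n,\phi^n)\le0.1$.

Suppose $D_\infty(\hat f\|f_v)\le\varepsilon$. Since $Q_k\le1$, we have $\hat f\le1.03\,\phi$ almost everywhere. Since $Q_k(y)\le e^{-6k}$ for $y\ge6\sqrt k$, we also have $\hat f\le\phi/2$ almost everywhere on the half-space
$$U_v=\{x:\langle v,x\rangle>\sqrt d/2\}.$$

We claim that, for any fixed $\hat f$, this happens for less than a $0.1$ fraction of the unit vectors $v$. Suppose not, and let $U$ be the union of the corresponding $U_v$. By concentration of measure on the sphere, all but an $e^{-\Omega(d)}$ fraction of directions lie within distance $0.8$ of such a $v$, and so have inner product at least $0.68$ with it. Also $|x|\ge0.8\sqrt d$ outside a set of $\phi$-measure $e^{-\Omega(d)}$. Hence $\phi(U)\ge1/2$.

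The open set $U$ is a union of countably many of the $U_v$, so $\hat f\le\phi/2$ almost everywhere on $U$. But then $\int\hat f\le0.25+0.515<1$, which proves the claim.

Averaging over $v$ as in Section 5.1, every estimator succeeds on some $f_v$ with probability at most $0.2$. $\square$

## 6 Discussion and open problems

Positivity of the weights makes Gaussian mixtures learnable from below, and the sample complexity is governed by the cost of hiding a hole. Our bounds leave three gaps.

*The constant in higher dimensions.* For fixed $d\ge2$, the coefficient of $\sqrt k$ in $\log n_\infty$ is asymptotically between $\pi$ and $\pi\sqrt d$. The upper bound examines only one line through the hole. We expect the answer to be $\pi$.

*Intermediate dimensions.* When $d$ grows but $d\le k^{1+o(1)}$, our upper and lower bounds on $\log n_\infty$ do not match up to a constant factor. Section 5 gives the lower bound in the following conjecture.

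**Conjecture 6.1.** *For fixed $\varepsilon$, $\log n_\infty(k,d,\varepsilon)=\Theta\big(\sqrt k+k\log(1+d/k)\big)$.*

*Finite orders.* What replaces $\pi$ in Theorem 1.2 when $1<\alpha<\infty$? The argument of Section 5.2 is specific to the max-divergence. Do $e^{O(k)}\operatorname{poly}(d)$ samples suffice for the reverse $\chi^2$ divergence?
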